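# Identifying Weighted Tangent Geometry Takes Θ(K + D log K) Fixed Score Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

At a junction of $K$ branches in $\mathbb R^D$, the weighted tangent geometry has $KD-1$ parameters, and a score model returns $D$ numbers per evaluation. The scalar-query lower bound of Zhao and Ni therefore leaves room for about $K$ fixed query points that identify every such junction. We show that the correct number is $\Theta(K+D\log K)$ for all $K,D\ge2$. It equals $(1+o(1))D\log_2K$ when $K\to\infty$ and $D/K\to\infty$. The lower bound allows exact full score vectors at arbitrary locations and noise levels. The upper bound holds for integer homogeneity degree, including ordinary branches, and uses only tangential scores at almost any set of points on one shell. Its main ingredient is a rigidity theorem: wherever two junction scores agree along a submanifold, the rays outside a subspace of controlled dimension must cancel in groups with equal projections. The logarithmic dependence on $K$ relies on the Gaussian–cone kernel. Gaussian mixtures with means on a sphere need $\Omega(D\sqrt K)$ fixed evaluations.

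## 1 Introduction

The score $s_\sigma=\nabla\log(\mu*\varphi_\sigma)$ carries information about the local shape of a data measure $\mu$. At a branch point, this shape is a list of tangent directions with relative masses. Zhao and Ni [1] proved that the tangential score on a whole sphere around the branch point determines the list.

An audit of a trained model can afford only finitely many evaluations. For junctions with at most $K$ rays, [1, Proposition 2] shows that a fixed scheme must record at least $KD-1$ scalars. This excludes fewer than about $K$ evaluations. In the other direction, general results on analytic families show that $O(KD)$ generic evaluations suffice [4, 5]. The two bounds differ by a factor of the ambient dimension, which is the large parameter in applications. We close this gap by answering the following question:

> How many fixed score evaluations distinguish all junctions with at most $K$ rays?

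Neither bound has the right order. For eight rays in dimension $3072$, the parameter count asks for nine shell points, whereas we show that at least $6140$ are necessary. Yet the dimension enters with a factor of only $\log K$.

Our contributions are:

1. **Collisions for every small design.** Whenever $m2^m\le K$, any design with fewer than $m(D-m)$ points confuses two junctions. A second construction has equal weights and separated directions, and also defeats derivative queries.
2. **Rigidity of score agreement.** If two shell scores agree on a submanifold of codimension $\kappa$ in $\mathbb R^D$, then outside a subspace of dimension $5\kappa$ the agreement comes from exact cancellation between projected rays.
3. **A matching one-shell upper bound.** Almost every set of $C(K+D\log K)$ shell points identifies all junctions simultaneously. No minimum weight or separation is assumed, and in high dimension the leading constant is sharp.
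4. **Dependence on the kernel.** Replacing rays by point masses preserves analyticity and the positivity of all harmonic multipliers, but raises the count to $\Omega(D\sqrt K)$.

All statements concern exact observations and one design that must work for every junction. The appendices contain the proofs.

## 2 Fixed designs and the evaluation count

### 2.1 Observation model

We use the conic model of [1], with known center $x_0$ and known homogeneity degree $d>0$. Branches with positive arc-length density have $d=1$. Let $\mathcal J_K$ be the set of probability measures on $\mathbb S^{D-1}$ with at most $K$ atoms. For a finite signed measure $\xi$ on the sphere, put

$$
k_d(t)=\int_0^\infty r^{d-1}e^{-r^2/2+rt}\,\mathrm dr,
\qquad
H_\xi(z)=\int k_d(\theta^\top z)\,\mathrm d\xi(\theta).
$$

The cone $r^{d-1}\mathrm dr\,\mathrm d\Lambda(\theta)$ has normalized score

$$
\sigma s_\sigma(x_0+\sigma z)=F_\Lambda(z)=-z+\nabla\log H_\Lambda(z)
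$$

for every $\sigma$. A query at another noise level is thus just another value of $F_\Lambda$.

Fix a shell $S=R\,\mathbb S^{D-1}$ with $R>0$. We consider two counts:

- $M_{\rm full}(K,D)$ is the least $M$ for which some $z_1,\dots,z_M\in\mathbb R^D$ make $\Lambda\mapsto(F_\Lambda(z_i))_{i\le M}$ injective on $\mathcal J_K$.
- $M_{\rm shell}(K,D)$ is defined in the same way, except that $z_i\in S$ and only the component of $F_\Lambda(z_i)$ tangent to $S$ is observed.

Two distinct junctions *collide* at a query if they give the same observation there.

**Lemma 1 (Collisions from signed measures).** *Let $\xi\ne0$ be finitely supported, with at most $K$ atoms of each sign, and suppose $H_\xi(z)=0$. The normalized positive and negative parts of $\xi$ belong to $\mathcal J_K$ and have disjoint supports. Their full scores agree at $z$ if $\nabla H_\xi(z)=0$. For $z\in S$, their tangential scores agree if $\nabla H_\xi(z)\in\mathbb Rz$.*

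Indeed, $k_d>0$ forces both parts to be nonzero. The difference of their scores is $\nabla H_\xi(z)/H_{\xi_+}(z)$.

### 2.2 Main result

**Theorem 1 (Fixed evaluation complexity).** *Let $d$ be a positive integer, $R>0$, and $K,D\ge2$. Let $m$ be the largest integer with $m2^m\le K$. For an absolute constant $C$,*

$$
\max\{K,\ m(D-m)\}\le M_{\rm full}\le M_{\rm shell}
\le\min\bigl\{C(K+D\log_2K),\ (D+2K)(\log_2K+32)\bigr\}.
$$

*Consequently, with absolute implied constants,*

$$
\boxed{M_{\rm full}\asymp M_{\rm shell}\asymp K+D\log K.}
$$

*Both counts are $(1+o(1))D\log_2K$ as $K\to\infty$ and $D/K\to\infty$. The lower bound holds for every real $d>0$.*

Thus the one-shell model of [1] loses at most a constant factor against arbitrary fixed queries. In high dimension, radial components, further shells and further noise levels do not even change the leading term.

## 3 Collisions beyond the parameter count

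**Idea.** Suppose $\xi$ changes sign under a reflection. On the mirror, $H_\xi$ vanishes and its gradient has only a normal component, so a query there tests one scalar instead of $D$. Each mirror can be passed through almost $D$ queries, and each doubles the number of rays. The remaining scalars are removed by further mirrors or by the Borsuk–Ulam theorem.

**Theorem 2 (Mirror collisions).** *Fix $d>0$, $1\le m<D$, and $z_1,\dots,z_M\in\mathbb R^D$.*

*(a) If $M<m(D-m)$, then two junctions with disjoint supports and at most $m2^m$ rays each have the same full score at every $z_i$.*

*(b) Let $j\ge0$, let $j+2$ divide $m$, and suppose $M\le m(D-m)/(j+2)$. Then two junctions, each with $2^{m-1}$ equally weighted rays, have the same score and the same score derivatives through order $j$ at every $z_i$. Their $2^m$ directions are at pairwise Euclidean distance at least $2/\sqrt m$.*

The proof is in Appendix A. Part (b) shows that the term $D\log K$ is not caused by merging rays or vanishing weights. With $j=1$, it extends the vertex Hessian collision of [1, Section 3] to order $D\log K$ arbitrarily placed Hessian queries, once $K\ge4$ and $D\ge2\log_2(2K)$.

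## 4 From score agreement to uniform identification

The usual genericity argument charges one equation to each query and stops at $O(KD)$. Theorem 2 shows that some queries really do impose very few equations. To improve the upper bound, we must describe all the ways in which this can happen.

### 4.1 Rigidity of agreement sets

For $Z\subseteq S$, let $Z^\perp$ be the space of vectors orthogonal to every point of $Z$. The *$Z$-blocks* of a finite set of directions are its congruence classes modulo $Z^\perp$. Two directions lie in one block exactly when they have the same inner product with every point of $Z$.

**Idea.** For integer $d$, the kernel is built from $e^{t^2/2}$ and the error function. Along a submanifold, each algebraic relation between essentially different copies of these functions costs one dimension. Low codimension therefore permits few such relations, and all other cancellation must occur between identical functions.

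**Theorem 3 (Rigidity).** *Let $d$ be a positive integer. Let $\xi=\sum_ja_j\delta_{\theta_j}$ be a finite sum with distinct unit vectors $\theta_j$ and real, possibly zero, coefficients. Let $Z\subseteq S$ be a connected real-analytic submanifold of codimension $\kappa$ in $\mathbb R^D$, and suppose $\nabla H_\xi(z)\in\mathbb Rz$ for all $z\in Z$. Then there is a subspace $U\supseteq Z^\perp$ with $\dim U\le5\kappa$ such that every $Z$-block outside $U$ has $\xi$-mass zero.*

The bound does not depend on the number of rays. Appendix B gives the proof.

### 4.2 Coincidences among generic projections

Theorem 3 turns score collisions into coincidences $z_i^\top\theta=z_i^\top\theta'$. The next auxiliary statement limits their number. Write $\mathsf h$ for Shannon entropy and set

$$
\lambda_n=\min\{D+n,\ C_0(D+\log_2n)\},
$$

where $C_0$ is the absolute constant fixed in Appendix C.

**Proposition 1 (Entropy lost by projection).** *Fix $M$ and $n$. For almost every $(z_1,\dots,z_M)\in S^M$, every random vector $X\in\mathbb R^D$ with at most $n$ values satisfies*

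$$
\sum_{i=1}^M\mathsf h(X\mid z_i^\top X)\le\lambda_n\,\mathsf h(X).
$$

### 4.3 Identification from one shell

**Idea.** A pair of junctions spanning $r$ dimensions has fewer than $r(D+2K)$ parameters. For a generic design, this bounds the total codimension of the agreement sets through the queries. Rigidity then gives a set of rays in which each ray has a partner with the same projection at all but $O(D+K)$ queries. Each such coincidence costs a bit of entropy.

**Theorem 4 (Generic one-shell designs).** *Let $d$ be a positive integer and suppose*

$$
M>30(D+2K)+\lambda_{2K}\log_2(2K).
$$

*For almost every $(z_1,\dots,z_M)\in S^M$, the tangential scores at these points distinguish all members of $\mathcal J_K$.*

Appendix D proves Theorem 4 and deduces Theorem 1.

## 5 Information beyond harmonic positivity

One-shell injectivity in [1] follows from the positivity of the kernel and of its spherical-harmonic multipliers. The analytic kernel $e^t$ has both properties. It describes the Gaussian mixtures $\sum_jw_j\mathcal N(\theta_j,I_D)$ with $\|\theta_j\|=1$, whose parameter space is again $\mathcal J_K$. Theorem 4 nevertheless fails for it.

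**Proposition 2 (Gaussian mixtures need more queries).** *Let $K\ge2$ and $D\ge4$. Any fixed set of full score queries that distinguishes all such mixtures with at most $K$ components has at least*

$$
\lfloor\sqrt{K/2}\rfloor\,(\lfloor D/2\rfloor-1)
$$

*points.*

The proof, in Appendix A, multiplies two short exponential sums. The Gaussian–cone kernel has no corresponding product rule.

## 6 Related work

**Score geometry.** The model, one-shell injectivity and the $KD-1$ bound are due to Zhao and Ni [1]. Their sequel [2] finds the exact scalar count for curvature and density slopes on supplied rays, and notes that this is not a count of network evaluations. Sarkar and Baichoo [3] prove stable junction recovery under unknown blur, using a whole window or a sufficiently fine grid. Xun and Price [17] prove score-query lower bounds for the different task of sampling. To our knowledge, the order of the fixed evaluation count was not previously known.

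**Generic measurements.** Sontag [4] showed that $2P+1$ generic experiments suffice for an analytic family with $P$ parameters; see [5, 6] for versions in machine learning. We refine this dimension count by recording the actual codimension at each query. That refinement becomes useful through Theorem 3.

**Discrete tomography.** The parity cube in Theorem 2 adapts the classical switching construction [7], whose higher-dimensional form appears in [8, Theorem 5]. Building on [7] and on work of Hair and Sahai, Lester and Sørensen [9] show that $O(D\log n\log\log n)$ generic projections determine any $n$ points. In those problems a query reveals the entire projected measure. A score query does not, and it admits nonlinear collisions as well. Our reduction needs an averaged projection bound without the $\log\log n$ factor but tolerates an additive $\log^2n$. Proposition 1 supplies that form.

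**Proof tools.** We use Ax's theorem [10] and a valuation argument in the style of Bieri and Groves [18]. The differential-form step follows Ax and the connection-form method of Blázquez-Sanz, Casale, Freitag and Nagloo [11]. Measuring projection collisions by entropy is suggested by the list-recovery work of Brakensiek, Chen, Dhar and Zhang [12]. The matrix moment comparison adapts arguments of Haagerup and Thorbjørnsen [13] and Buchholz [14].

## 7 Limitations and conclusion

The upper bound is proved only for integer $d$. It gives exact identifiability, with no quantitative noise bound or efficient decoder. The colliding junctions depend on the design, so the lower bounds do not cover adaptive queries or guarantees for a single junction chosen before a random design. We count evaluations and leave open the exact scalar count in [1]. For $D\gg K\log K$, our upper and lower bounds still differ by a term of order $D\log\log K$.

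Within the fixed-query model, the order is now determined. One shell needs $\Theta(K+D\log K)$ evaluations, and no choice of locations, components or noise levels improves that order.

## Appendix A. Collision constructions

We use the Borsuk–Ulam theorem in the following form: a continuous odd map from the unit sphere of $\mathbb R^N$ to $\mathbb R^M$ has a zero if $M<N$.

**Proof of Theorem 2(a).** Split the queries into $m$ groups of size at most $D-m$. Choose orthonormal vectors $v_1,\dots,v_m$ successively, with $v_a$ orthogonal to group $a$. This is possible because each choice has at most $D-1$ linear constraints.

Let $V_0=\{v_1,\dots,v_m\}^\perp$. For $0<s<1$ and a unit vector $w\in V_0$, define a signed measure on $\mathbb S^{D-1}$ by

$$
\eta_{s,w}=\sum_{\epsilon\in\{\pm1\}^m}\Bigl(\prod_a\epsilon_a\Bigr)\,
\delta_{\,sw+\sqrt{(1-s^2)/m}\,\sum_a\epsilon_av_a}.
$$

Fix distinct $s_1,\dots,s_m\in(0,1)$. For $x=(x_1,\dots,x_m)$ in the unit sphere of $V_0^m$, put

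$$
\xi_x=\sum_{l:\,x_l\ne0}\|x_l\|\bigl(\eta_{s_l,\,x_l/\|x_l\|}-\eta_{s_l,\,-x_l/\|x_l\|}\bigr).
$$

All listed atoms are distinct. Hence $\xi_x\ne0$, and it has at most $m2^m$ atoms of each sign.

The function $H_{\xi_x}$ is odd under reflection in each hyperplane $v_a^\perp$. If $z_i$ belongs to group $a(i)$, it follows that $H_{\xi_x}(z_i)=0$ and $\nabla H_{\xi_x}(z_i)\in\mathbb Rv_{a(i)}$. The map

$$
x\longmapsto\bigl(v_{a(i)}^\top\nabla H_{\xi_x}(z_i)\bigr)_{i\le M}
$$

is odd. It is continuous because its $l$th summand is $O(\|x_l\|)$. Since $M<\dim V_0^m$, it has a zero. At that zero, Lemma 1 gives the collision. ∎

**Proof of Theorem 2(b).** Split the queries into $m/(j+2)$ groups of size at most $D-m$. As above, choose orthonormal $v_1,\dots,v_m$ so that each group is orthogonal to $j+2$ of them.

Let $\Lambda_\pm$ be uniform on the points $m^{-1/2}\sum_a\epsilon_av_a$ with $\prod_a\epsilon_a=\pm1$. These points have the stated separation. The function $H_{\Lambda_+}-H_{\Lambda_-}$ is odd in every coordinate $v_a^\top z$, and $j+2$ of these coordinates vanish at each query. Its Taylor series there starts in degree at least $j+2$. So the logarithms of $H_{\Lambda_\pm}$ agree through order $j+1$, and the scores agree through order $j$. ∎

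**Proof of Proposition 2.** Put $q=\lfloor\sqrt{K/2}\rfloor$ and $D'=\lfloor D/2\rfloor$, and suppose $M<q(D'-1)$. Take orthogonal subspaces $V_1,V_2$ of dimension $D'$, a unit vector $v\in V_1$, and distinct $s_1,\dots,s_q\in(0,2^{-1/2})$. For $x$ in the unit sphere of $(V_1\cap v^\perp)^q$, set

$$
f_x(z)=\sum_{l:\,x_l\ne0}\|x_l\|\,e^{s_lv^\top z}
\sinh\Bigl(\sqrt{\tfrac12-s_l^2}\ \frac{x_l^\top z}{\|x_l\|}\Bigr).
$$

This is odd and continuous in $x$, so some $f=f_x$ vanishes at every query. It is a nonzero exponential sum with at most $q$ terms of each sign, and its exponents lie in $V_1$ and have norm $2^{-1/2}$. Construct $\tilde f$ in the same way in $V_2$.

Then $f\tilde f=\int e^{\theta^\top z}\mathrm d\xi(\theta)$, where $\xi\ne0$ lives on the unit sphere and has at most $2q^2\le K$ atoms of each sign. The product and its gradient vanish at every query. The mixture with mixing measure $\Lambda$ has score $-z+\nabla\log\int e^{\theta^\top z}\mathrm d\Lambda(\theta)$, so the argument of Lemma 1 applies. ∎

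## Appendix B. Proof of rigidity

If $Z$ is a point, take $U=\mathbb R^D$. Otherwise put $n=\dim Z=D-\kappa$ and replace $Z$ by a coordinate ball. By analyticity, this does not change $Z^\perp$.

Let $\mathcal F$ be the fraction field of the complex-valued real-analytic functions on $Z$. The coordinate derivations $\partial_1,\dots,\partial_n$ have common field of constants $\mathbb C$. Transcendence degrees are over $\mathbb C$ unless indicated.

Write $\nabla H_\xi(z)=\psi(z)z$ on $Z$, and let $E_0\subset\mathcal F$ be generated over $\mathbb C$ by $\psi$ and the $D$ coordinates of $z$. Since $\|z\|^2=R^2$,

$$
\operatorname{trdeg}E_0\le D,
\qquad
\sum_ja_jk_d'(\theta_j^\top z)\,\theta_j\in E_0^{\,D}.
\tag{1}
$$

Put two directions in the same *class* if their functions $\theta^\top z$ on $Z$ agree up to sign. A class is a union of at most two $Z$-blocks. For each class $C$, choose $\theta_C\in C$ and define

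$$
t_C=\theta_C^\top z,\qquad u_C=e^{t_C^2/2},\qquad y_C=k_1(t_C).
$$

Let $E_1$ be generated over $E_0$ by all the $u_C$. We will use the identities

$$
k_1'(t)=tk_1(t)+1,\qquad k_1(t)+k_1(-t)=\sqrt{2\pi}\,e^{t^2/2}.
\tag{2}
$$

### B.1 A valuation on the exponentials

Ax's theorem [10, Theorem 3] gives the following. If analytic functions $f_1,\dots,f_p$ on $Z$ are $\mathbb Q$-linearly independent modulo constants, then

$$
\operatorname{trdeg}\mathbb C(f_1,\dots,f_p,e^{f_1},\dots,e^{f_p})\ge p+\operatorname{rank}(\partial_lf_a).
$$

Let $\mathcal Q$ be the $\mathbb Q$-span of the functions $t_C^2/2$ modulo constants, and choose a basis among them. Append as few coordinates of $z$ as are needed to raise the Jacobian rank to $n$. The enlarged family is still independent modulo constants. Apply Ax's theorem and discard the exponentials of the appended coordinates. This gives $\operatorname{trdeg}E_1\ge\dim\mathcal Q+n$. By (1),

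$$
\tau:=\operatorname{trdeg}(E_1/E_0)\ge\dim\mathcal Q-\kappa.
$$

Choose a transcendence basis of $E_1/E_0$ among the $u_C$. Take the lexicographic monomial valuation in these variables, trivial on $E_0$, and extend it to the finite extension $E_1$. We obtain a valuation $\operatorname{val}:E_1^\times\to\mathbb Q^\tau$.

The rule $t_C^2/2\mapsto\operatorname{val}(u_C)$ defines a linear map $\mathcal Q\to\mathbb Q^\tau$, because an integer relation modulo constants makes the corresponding product of the $u_C$ constant. This map is onto. Its kernel $\mathcal Q_0$ therefore has dimension at most $\kappa$.

Call a class $C$ *tied* if $\operatorname{val}(u_C)$ is zero or equals $\operatorname{val}(u_{C'})$ for another class $C'$. Call it *free* otherwise. For a free class, $t_C$ is nonconstant.

### B.2 Tied classes span few dimensions

Choose real quadratic forms $f_1,\dots,f_{\kappa'}$ on $\mathbb R^D$, with $\kappa'\le\kappa$, whose restrictions to $Z$ represent a basis of $\mathcal Q_0$. For $z\in Z$, let $B_z$ be the span of the vectors $\nabla f_a(z)$ and the normal space of $Z$ at $z$. Then $\dim B_z\le2\kappa$ and $Z^\perp\subseteq B_z$.

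Let $C$ be tied with $C'$. When $\operatorname{val}(u_C)=0$, use the convention $\theta_{C'}=0$ and $t_{C'}=0$. In either case $(t_C^2-t_{C'}^2)/2\in\mathcal Q_0$. Differentiation along $Z$ yields

$$
t_C(z)\theta_C-t_{C'}(z)\theta_{C'}\in B_z\qquad(z\in Z).
\tag{3}
$$

Choose $z'\in Z$ at which every $t_C\not\equiv0$ is nonzero. Then choose $z''\in Z$ such that $t_C(z')t_{C'}(z'')\ne t_{C'}(z')t_C(z'')$ for every linearly independent pair $t_C,t_{C'}$. Both choices only require avoiding the zeros of finitely many nonzero analytic functions. Put

$$
U_1=B_{z'}+B_{z''},\qquad\dim U_1\le4\kappa.
$$

Every tied class has $\theta_C\in U_1$, as three cases show.

- If $t_C\equiv0$, then $\theta_C\in Z^\perp$.
- If $t_C$ and $t_{C'}$ are linearly independent, solve (3) at $z'$ and $z''$ for $\theta_C$.
- Otherwise $t_{C'}=\gamma t_C$ with $\gamma$ real and $\gamma^2\ne1$. Then $\theta_{C'}-\gamma\theta_C\in Z^\perp$, and (3) gives $(1-\gamma^2)t_C(z')\theta_C\in U_1$.

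Since $Z^\perp\subseteq U_1$, all directions in tied classes lie in $U_1$.

### B.3 Few relations among the error functions

Let $N$ be the number of free classes and put $E_2=E_1(y_C:C\text{ free})$. We prove

$$
\operatorname{trdeg}(E_2/E_1)\ge N-\kappa.
\tag{4}
$$

Work in the space $\Omega$ of Kähler differentials of $\mathcal F/\mathbb C$. We use three standard facts.

- Elements of $\mathcal F$ are algebraically independent exactly when their differentials are $\mathcal F$-linearly independent.
- The $\mathcal F$-linear functionals on $\Omega$ are the $\mathbb C$-derivations $X$ of $\mathcal F$.
- The Lie derivative $\mathcal L_X\omega=\mathrm d(\omega(X))+\iota_X\mathrm d\omega$ satisfies $\mathcal L_X(f\omega)=(Xf)\omega+f\mathcal L_X\omega$.

Define

$$
\alpha_C=\frac{\mathrm du_C}{u_C}-t_C\,\mathrm dt_C,
\qquad
\beta_C=\frac{\mathrm dy_C-(t_Cy_C+1)\,\mathrm dt_C}{u_C}.
$$

Direct calculation gives $\mathrm d\alpha_C=0$ and $\mathrm d\beta_C=\beta_C\wedge\alpha_C$. By (2), both forms vanish on every $\partial_l$. Hence both are killed by every $\mathcal L_{\partial_l}$.

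Let $\mathcal A$ be the $\mathbb C$-span of all $\alpha_C$. Let $\mathcal V$ be the $\mathbb C$-span of $\mathcal A$ and the forms $\beta_C$ with $C$ free.

*Step 1: in $\mathcal V$, independence over $\mathbb C$ implies independence over $\mathcal F$.* Otherwise take a shortest relation $\sum_af_a\omega_a=0$ among $\mathbb C$-independent forms, normalized by $f_1=1$. Applying $\mathcal L_{\partial_l}$ gives the shorter relation $\sum_a(\partial_lf_a)\omega_a=0$. So every $f_a$ is constant, a contradiction.

*Step 2: for free classes, the forms $\alpha_C$ are distinct and nonzero.* If $\alpha_C=\alpha_{C'}$, then $\mathrm d(u_C/u_{C'})$ lies in the $\mathcal F$-span of $\mathrm dE_0$. Thus $u_C/u_{C'}$ is algebraic over $E_0$ and has valuation zero, which makes $C$ tied. The same argument excludes $\alpha_C=0$.

*Step 3: $\dim\mathcal V=\dim\mathcal A+N$.* By Step 2, some $\mathbb C$-linear functional on $\mathcal V$ takes distinct nonzero values $\nu_C$ on the forms $\alpha_C$ with $C$ free. By Step 1, it extends to a derivation $X$. All $\alpha_C(X)$ are constants, so $\mathcal L_X$ kills $\mathcal A$. For a free class, $\beta_C(X)$ is also constant, and

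$$
\mathcal L_X\beta_C=\beta_C(X)\alpha_C-\nu_C\beta_C.
$$

Put $c_C=\beta_C(X)/\nu_C$ and $\tilde y_C=y_C-c_Cu_C$. Then

$$
\tilde\beta_C:=\beta_C-c_C\alpha_C
=\frac{\mathrm d\tilde y_C-(t_C\tilde y_C+1)\,\mathrm dt_C}{u_C},
\qquad
\mathcal L_X\tilde\beta_C=-\nu_C\tilde\beta_C.
$$

The entire function $k_1(t)-c_Ce^{t^2/2}$ solves $y'=ty+1$, which has no polynomial solution. An entire algebraic function is a polynomial, so this function is transcendental. The range of $t_C$ contains an interval. Hence $t_C$ and $\tilde y_C$ are algebraically independent, and $\tilde\beta_C\ne0$.

The forms $\tilde\beta_C$ are thus eigenvectors of $\mathcal L_X$ with distinct nonzero eigenvalues. They are independent modulo $\mathcal A$, which proves Step 3.

*Step 4: counting.* Evaluation on $\partial_1,\dots,\partial_n$ maps the $\mathcal F$-span of $\mathrm dE_2$ onto $\mathcal F^n$, because $E_2$ contains the coordinates of $z$. The kernel contains $\mathcal V$. Steps 1 and 3 give

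$$
\operatorname{trdeg}E_2\ge n+\dim\mathcal A+N.
$$

On the other hand, $\mathrm dE_1$ lies in the $\mathcal F$-span of $\mathrm dE_0$ and $\mathcal A$. Hence $\operatorname{trdeg}E_1\le D+\dim\mathcal A$. Subtraction proves (4).

### B.4 Cancellation within blocks

We have $k_d'=k_1^{(d)}$. Induction using (2) gives $k_d'=Pk_1+Q$ for polynomials $P,Q$, where $P$ is monic of degree $d$ and $P(-t)=(-1)^dP(t)$. For a free class, set

$$
b_C^\pm=\sum_{j:\ \theta_j^\top z\,\equiv\,\pm t_C}a_j\theta_j,
\qquad
b_C=b_C^+-(-1)^db_C^-.
$$

A vector $\ell\in U_1^\perp$ annihilates all tied directions. By (1) and (2),

$$
\sum_{C\text{ free}}P(t_C)\Bigl[(\ell^\top b_C)\,y_C+(-1)^d\sqrt{2\pi}\,(\ell^\top b_C^-)\,u_C\Bigr]\in E_0.
\tag{5}
$$

Each $P(t_C)$ is a nonzero element of $E_0$. Suppose the vectors $b_C$ span $q$ dimensions modulo $U_1$. Then (5) gives $q$ independent affine relations over $E_1$ among the $N$ elements $y_C$. By (4), $q\le\kappa$. Therefore

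$$
U=U_1+\operatorname{span}\{b_C:C\text{ free}\}
$$

has dimension at most $5\kappa$.

For $\ell\in U^\perp$, relation (5) reduces to $\sum_CP(t_C)(\ell^\top b_C^-)u_C\in E_0$. The nonzero summands have distinct nonzero valuations. If there were any, their sum would be a nonzero element of nonzero valuation, and so could not lie in $E_0$. Thus $b_C^-\in U$, and then $b_C^+\in U$.

Finally, a block $G$ outside $U$ belongs to a free class, and $\sum_{\theta_j\in G}a_j\theta_j$ is one of the vectors $b_C^\pm$. Modulo $U$, this sum equals $\xi(G)\theta$ for any $\theta\in G$. Since $\theta\notin U$, we obtain $\xi(G)=0$. This proves Theorem 3. ∎

## Appendix C. Entropy lost by generic projections

**Lemma 2.** *Let $P_1,\dots,P_M$ be orthogonal projections on $\mathbb C^s$ with $\sum_iP_i\succeq\lambda I$ and $\lambda\ge\lambda_s$. There are $\zeta_1,\dots,\zeta_M\in\mathbb C^D$ such that the equations $P_i\Theta\zeta_i=0$, $i\le M$, have no nonzero solution $\Theta\in\mathbb C^{s\times D}$.*

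**Proof.** *Case 1: $\lambda\ge D+s$.* The matrices of rank $r\ge1$ form a variety of dimension $r(D+s-r)$. Fix one of them, and let $\Pi$ be the orthogonal projection onto its range. The equations impose

$$
\sum_i\operatorname{rank}(P_i\Theta)\ge\sum_i\operatorname{tr}(P_i\Pi)\ge\lambda r>r(D+s-r)
$$

independent linear conditions on $(\zeta_i)$. The tuples admitting a nonzero solution therefore form a set of dimension less than $DM$.

*Case 2: $\lambda\ge C_0(D+\log_2s)$.* Put $T=\sum_iP_i$ and $Q_i=\lambda T^{-1/2}P_iT^{-1/2}$. Then $0\preceq Q_i\preceq I$ and $\sum_iQ_i=\lambda I$. For independent standard complex Gaussian vectors $g_i\in\mathbb C^D$, set

$$
Y=\sum_iQ_i\otimes(g_ig_i^*-I).
$$

If $\|Y\|<\lambda$, then $\sum_iQ_i\otimes g_ig_i^*$ is positive definite, and so is $\sum_iP_i\otimes g_ig_i^*$. The quadratic form of the latter is $\sum_i\|P_i\Theta\bar g_i\|^2$, so $\zeta_i=\bar g_i$ works. It thus suffices to show $\mathbb E\operatorname{tr}Y^p<\lambda^p$ for one even $p$.

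Choose an even $p$ with $\max\{D,\log_2s\}\le p\le2(D+\log_2s)$. Let $\gamma$ be the cycle $(1\,2\cdots p)$, and let $\#\pi$ count the cycles of a permutation $\pi$. Wick's formula gives

$$
\mathbb E\operatorname{tr}Y^p
=\sum_{\pi\text{ without fixed points}}D^{\#(\pi\gamma^{-1})}
\sum_{i\,:\,i\circ\pi=i}\operatorname{tr}(Q_{i_1}\cdots Q_{i_p}).
\tag{6}
$$

Centering is what removes the permutations with fixed points.

We claim that $\|\sum_{i\circ\pi=i}Q_{i_1}\cdots Q_{i_p}\|\le\lambda^{\#\pi}$. Give each cycle an auxiliary tensor factor $\mathbb C^M$, and read the product from right to left.

- At the first position of a cycle, apply $x\mapsto\sum_iQ_ix\otimes e_i$. Its norm is $\|\sum_iQ_i^2\|^{1/2}\le\sqrt\lambda$.
- At an intermediate position, apply $\sum_iQ_i\otimes e_ie_i^*$. Its norm is at most one.
- At the last position, apply the adjoint of the first map.

Each map acts as the identity on the other auxiliary factors. Their composition is the required sum, which proves the claim.

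In (6) we have $\#\pi\le p/2$. For $\lambda\ge p$, it follows that

$$
\mathbb E\operatorname{tr}Y^p
\le s(\lambda/p)^{p/2}\sum_{\text{all }\pi}p^{\#\pi+\#(\pi\gamma^{-1})}
=s(\lambda/p)^{p/2}\,\mathbb E\operatorname{tr}(GG^*)^p,
$$

where $G$ is a $p\times p$ standard complex Gaussian matrix. The equality is Wick's formula again.

The tail bound $\Pr\{\|G\|>C'(\sqrt p+t)\}\le4e^{-t^2}$ follows from [16, Theorem 4.4.5]. It gives $\mathbb E\|G\|^{2p}\le(C_1p)^p$ for an absolute $C_1\ge1$. Since $sp\le4^p$,

$$
\mathbb E\operatorname{tr}Y^p\le(16C_1^2\lambda p)^{p/2}.
$$

Taking $C_0=33C_1^2$ ensures $\lambda\ge p$ and makes the right side smaller than $\lambda^p$. ∎

**Proof of Proposition 1.** A *pattern* is an $M$-tuple of partitions of $\{1,\dots,n'\}$, where $2\le n'\le n$. Say that $(\zeta_i)\in(\mathbb C^D)^M$ *realizes* the pattern if some nonconstant $\phi:\{1,\dots,n'\}\to\mathbb C^D$ makes $\zeta_i^\top\phi$ constant on every part of partition $i$, for all $i$.

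Realizability is a rank condition. It defines an algebraic set that is invariant under rescaling each $\zeta_i$. If this set is proper, it meets $S^M$ in a null set. There are finitely many patterns. So for almost every design, each pattern realized by the design is realized by all complex tuples. Fix such a design.

Suppose the inequality fails for a distribution on a set $A$ with $|A|\le n$. Choose a distribution $p$ on $A$ that maximizes

$$
\Psi(p)=\sum_i\bigl[\mathsf h(X)-\mathsf h(z_i^\top X)\bigr]-\lambda_n\mathsf h(X).
$$

The maximum is positive, so the support $B$ of $p$ has at least two points. Let $L_0^2(p)$ be the space of mean-zero functions on $B$. On this space, $P_ig=g-\mathbb E[g\mid z_i^\top X]$ is an orthogonal projection.

For real $g\in L^2_0(p)$, perturb $p$ to $(1+\varepsilon g)p$. With natural logarithms, the second derivatives of $\mathsf h(X)$ and $\mathsf h(z_i^\top X)$ at $\varepsilon=0$ are $-\|g\|^2$ and $-\|g-P_ig\|^2$. Maximality gives

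$$
\sum_i\|P_ig\|^2\ge\lambda_n\|g\|^2.
$$

Lemma 2 therefore applies to the complexification of $L_0^2(p)$, which has dimension less than $n$. Let $(\zeta_i)$ be the tuple it provides.

The level sets of the maps $x\mapsto z_i^\top x$ form a pattern on $B$. The design realizes it through the inclusion $B\subset\mathbb R^D$, so $(\zeta_i)$ realizes it through some nonconstant $\phi$. The linear map $\Theta\zeta=\zeta^\top(\phi-\mathbb E_p\phi)$ is then nonzero and satisfies $P_i\Theta\zeta_i=0$ for all $i$. This contradicts Lemma 2. ∎

## Appendix D. Uniform identification

Throughout this appendix, $d$ is a positive integer and $\Gamma=10(D+2K)$.

### D.1 Structure of a collision at a generic design

**Lemma 3.** *Almost every design in $S^M$ has the following property. Suppose distinct $\Lambda,\Lambda'\in\mathcal J_K$ have equal tangential scores at $z_i$ for all $i$ in a set $I$. Let their joint support span a space $V$ of dimension $r$, and put $\rho_i=H_\Lambda(z_i)/H_{\Lambda'}(z_i)$. Then for each $i\in I$ there are a subspace $U_i\subseteq V$ and a partition of the joint support into $i$-blocks such that:*

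1. *$\sum_{i\in I}\dim U_i<\Gamma r$;*
2. *directions in one $i$-block are congruent modulo $U_i$ and have equal inner product with $z_i$;*
3. *every $i$-block $G$ outside $U_i$ satisfies $\Lambda(G)=\rho_i\Lambda'(G)$.*

**Proof.** We use standard facts about globally subanalytic sets [15, Section 4]. Such a set is a finite union of analytic cells. The nonempty fibers of a cell over its initial coordinates are connected analytic submanifolds of one common dimension. Dimension is additive over fibers of constant dimension, and it does not increase under projection.

Represent each junction by $K$ unit vectors with positive weights, allowing repeated vectors. Let $\mathcal P_r$ be the semialgebraic set of representations of distinct pairs whose $2K$ vectors have rank $r$. Counting the span, the vectors within it, and the weights gives

$$
\dim\mathcal P_r\le r(D-r)+2K(r-1)+2K-2<r(D+2K).
$$

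Consider the subset of $\mathcal P_r\times S$ on which the two tangential scores agree. It is globally subanalytic, because after clearing denominators it is cut out of a bounded semialgebraic set by entire functions. Decompose it into analytic cells, with the parameters as initial coordinates.

Fix $I$ and $r$, and assign to each $i\in I$ a cell whose fibers have dimension $D-1-c_i$. Consider the tuples consisting of a parameter and points $(z_i)_{i\in I}$ in the assigned fibers. They form a set of dimension at most

$$
\dim\mathcal P_r+|I|(D-1)-\sum_{i\in I}c_i.
$$

If $\sum_ic_i\ge r(D+2K)$, its projection to $S^I$ is null. Discard the designs arising in this way, over the finitely many choices of $I$, $r$ and cells.

For a remaining design and a colliding pair, let $Z_i$ be the cell fiber containing $z_i$. Then $\sum_{i\in I}c_i<r(D+2K)$.

Moreover $c_i\ge1$. Otherwise the tangential scores agree on an open subset of $S$, and hence on all of $S$ by analyticity. By [1, Theorem 2], probability measures with identical tangential scores on a shell are equal, contradicting $\Lambda\ne\Lambda'$.

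The function $\log(H_\Lambda/H_{\Lambda'})$ has zero derivative along the connected manifold $Z_i$. So $H_\Lambda=\rho_iH_{\Lambda'}$ on $Z_i$, and the gradient of $H_{\Lambda-\rho_i\Lambda'}$ is radial there. Apply Theorem 3 with $\kappa=c_i+1\le2c_i$. Intersect the resulting subspace with $V$ to obtain $U_i$, and take the $Z_i$-blocks as $i$-blocks. Then $\dim U_i\le10c_i$, and all three properties follow. ∎

### D.2 Proof of Theorem 4

Fix a design satisfying Lemma 3 and Proposition 1 with $n=2K$. Suppose distinct $\Lambda,\Lambda'\in\mathcal J_K$ collide at all $M$ points.

*Step 1: removing shared rays.* Apply Lemma 3 to all the queries, and let $I=\{i:\dim U_i<r/2\}$. Property 1 gives $|I|\ge M-2\Gamma>0$.

For $i,i'\in I$, the space $U_i+U_{i'}$ is a proper subspace of $V$. The set $B$ of support directions outside it is therefore nonempty. By property 2, $B$ is a union of $i$-blocks and also a union of $i'$-blocks. Property 3 gives

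$$
\Lambda(B)=\rho_i\Lambda'(B)=\rho_{i'}\Lambda'(B).
$$

Since $\Lambda(B)+\Lambda'(B)>0$, the numbers $\rho_i$ with $i\in I$ have a common value $\rho$.

The measure $\Lambda-\rho\Lambda'$ is nonzero and has at most $K$ atoms of each sign. By Lemma 1, its normalized parts have disjoint supports and collide at every $z_i$ with $i\in I$. Replace $\Lambda,\Lambda'$ by these parts and apply Lemma 3 again, now with index set $I$. From here on, $V$, $r$, $U_i$ and the blocks refer to the new pair.

*Step 2: avoiding the exceptional subspaces.* Start with $W=\{0\}$. While some support direction $\theta\notin W$ lies in $W+U_i$ for more than $\Gamma$ indices $i\in I$, replace $W$ by $W+\mathbb R\theta$.

Each replacement raises $\dim W$ by one and raises $\sum_{i\in I}\dim(U_i\cap W)$ by more than $\Gamma$. By property 1, the process stops before $W=V$. The set $A$ of support directions outside $W$ is thus nonempty. Each $\theta\in A$ satisfies $\theta\notin W+U_i$ for at least $M-3\Gamma$ indices $i\in I$.

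For such an index, the $i$-block of $\theta$ lies outside both $W$ and $U_i$. Property 3 and the disjointness of the supports force the block to contain a second direction. That direction belongs to $A$ and has the same inner product with $z_i$ as $\theta$.

*Step 3: comparing entropies.* Let $X$ be uniform on $A$, and measure entropy in bits. Step 2 and Proposition 1 give

$$
M-3\Gamma\le\sum_{i=1}^M\mathsf h(X\mid z_i^\top X)\le\lambda_{2K}\log_2(2K).
$$

This contradicts the hypothesis on $M$. ∎

### D.3 Proof of Theorem 1

Using $\lambda_{2K}\le D+2K$ in Theorem 4 gives $M_{\rm shell}\le(D+2K)(\log_2K+32)$. Using $\lambda_{2K}\le C_0(D+\log_2(2K))$ and $\log_2^2(2K)=O(K)$ gives the other upper bound.

Theorem 2(a) gives $M_{\rm full}\ge m(D-m)$, a bound that is vacuous when $D\le m$. The class $\mathcal J_K$ contains a family parametrized injectively by an open subset of $\mathbb R^{KD-1}$. As in [1, Proposition 2], invariance of domain gives $DM_{\rm full}\ge KD-1$, and hence $M_{\rm full}\ge K$. Neither argument needs $d$ to be an integer.

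By the choice of $m$, we have $K<(m+1)2^{m+1}\le2^{3m}$. If $D\ge2m$, then $m(D-m)\ge\frac16D\log_2K$. If $D<2m$, then $D\log_2K<6m^2\le6K$. In both cases,

$$
M_{\rm full}\ge\max\{K,\ \tfrac16D\log_2K\}.
$$

Finally, $m=\log_2K-\log_2\log_2K+O(1)$. When $K\to\infty$ and $D/K\to\infty$, both $m(D-m)$ and $(D+2K)(\log_2K+32)$ are $(1+o(1))D\log_2K$. ∎
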